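# The complexity of local solutions of convex quadratic bilevel problems with an integer lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel problems in which a continuous, unconstrained leader chooses the linear term of a strongly convex quadratic function, and the follower minimizes this function over the integer points of a polytope. The leader's objective is also a strongly convex quadratic, and all data are rational and encoded in binary. In every fixed dimension, local optimality can be tested in polynomial time. Nevertheless, in every sufficiently large fixed dimension, finding a local optimistic solution is PLS-complete, and deciding whether a local pessimistic solution exists is NP-complete. Both results hold even if the follower just chooses a feasible point nearest to the leader's decision. If the dimension is part of the input, testing local optimality is $\Pi_2^p$-complete and the existence of a local pessimistic solution is $\Sigma_3^p$-complete, one level above the global problem.

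**Key words:** Bilevel programming, local optimality, radial subdifferential, regions of stability, fixed dimension, PLS-completeness.

## 1 Introduction

In a bilevel problem a leader chooses a parameter $y$, and a follower answers with an optimal solution $x$ of a problem depending on $y$. If $x$ is discrete, the leader's objective may jump wherever the answer changes. Fanghänel [4] studied this situation for lower level objectives $F(x)-y^\top x$ with strongly convex $F$, and derived criteria for local optimality from the radial subdifferential. Behind such criteria stands the hope that local solutions are easier to recognize and to compute than global ones.

We determine how far this hope is justified when both objectives are strongly convex quadratics, $x$ ranges over the integer points of a polytope in $\mathbb R^n$, and $y$ ranges over $\mathbb R^n$.

| Task | $n$ fixed | $n$ part of the input |
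|---|---|---|
| Test local optimality (optimistic or pessimistic) | polynomial | $\Pi_2^p$-complete |
| Find a local optimistic solution | PLS-complete for $n\ge n_0$ | Turing equivalent to $\Sigma_2^p$ |
| Decide if a local pessimistic solution exists | NP-complete for $n\ge n_0$ | $\Sigma_3^p$-complete |
| Decide if the global optimistic value is at most $t$ | NP-complete for $n\ge2$ | $\Sigma_2^p$-complete |

Here $n_0$ is an absolute constant, which we do not try to make small. The main result is the PLS-completeness in fixed dimension. A polynomial method for reaching any point that satisfies the necessary condition of [4] in dimension $n_0$ would solve every polynomial local search problem in polynomial time. This remains true if the leader is confined to a plane. If the leader is confined to a line, a local optimistic solution can be found in polynomial time for each fixed $n$.

The neighbouring problems can be solved even globally in polynomial time in fixed dimension. This holds for single-level integer quadratic programs, convex [3] or not [2], and for linear bilevel problems with an integer follower [13, 19]. On the negative side, Nguyen and Pak [16] proved NP-hardness of a global max-min problem in six integer variables, whose quadratic objective is not required to be convex.

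Hardness of recognizing or finding local solutions is known for continuous bilevel and quadratic problems of growing dimension [20, 17, 1]. Local search is also known to be hard in the plane when the function is given by a circuit [9, 5, 8]. Our hard instances in fixed dimension contain no circuit. Each is a list of boundedly many integers. The $\Sigma_2^p$-completeness in the last row is of a kind familiar since Jeroslow [10] and is included for comparison.

Section 2 states the problem, and Section 3 contains the upper bounds. In Section 4 local search is expressed by boundedly many operations on large integers. In Section 5 these operations are carried out by the follower. Sections 6 and 7 give the lower bounds in fixed and in unrestricted dimension.

We write $[H]=\{0,\dots,H-1\}$. The norm is Euclidean, $\mathbf 1$ is the all-ones vector, and $\chi(\cdot)\in\{0,1\}$ is the truth value of a statement.

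## 2 A bilevel problem with quadratic data

We study the problem

$$
\begin{cases}\min\{g(x,y):\ y\in Y,\ x\in\Psi_D(y)\}\\[2pt] \Psi_D(y)=\operatorname{Argmin}\{f(x,y):\ x\in S_D\}\end{cases}\tag{1}
$$

under the following assumptions. All data are rational and encoded in binary.

1. $f(x,y)=F(x)-y^\top x$, where $F$ is a strongly convex quadratic on $\mathbb R^n$.
2. $S_D=P\cap\mathbb Z^n\neq\emptyset$, where $P$ is a polytope given by linear inequalities.
3. $g$ is a quadratic which is strongly convex jointly in $(x,y)$.
4. $Y\subseteq\mathbb R^n$ is a nonempty polyhedron.

The principal case is $Y=\mathbb R^n$, which is a special case of the model in [4]. All lower bounds use $F(x)=\frac12\|x\|^2$. Then $\Psi_D(y)$ consists of the points of $S_D$ nearest to $y$.

*Local optimistic* and *local pessimistic solutions* are the local minimizers on $Y$ of

$$
\phi_o(y)=\min_{x\in\Psi_D(y)}g(x,y)\qquad\text{and}\qquad\phi_p(y)=\max_{x\in\Psi_D(y)}g(x,y),
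$$

respectively. We put $I(y)=\{x\in\Psi_D(y):g(x,y)=\phi_o(y)\}$.

**Definition 1.** The *region of stability* of $x\in S_D$ is the polyhedron $R(x)=\{y\in\mathbb R^n:x\in\Psi_D(y)\}$. If it meets $Y$, then $y(x)$ denotes the unique minimizer of $g(x,\cdot)$ on $R(x)\cap Y$, and $\gamma(x)=g(x,y(x))$.

The function $\phi_o$ attains its global minimum $\min_x\gamma(x)$. The function $\phi_p$ need not have even a local minimum.

**Example 1.** Let $S_D=\{0,1\}$, $F(x)=\frac12x^2$, $Y=\mathbb R$ and $g(x,y)=(x+y-1)^2+x^2$. Both functions equal $(y-1)^2$ for $y<\frac12$ and $y^2+1$ for $y>\frac12$. Further, $\phi_o(\frac12)=\frac14$ and $\phi_p(\frac12)=\frac54$. So $\frac12$ is the only local optimistic solution, and there is no local pessimistic one.

For $\phi\in\{\phi_o,\phi_p\}$ and $r\ne0$ let

$$
\phi(y^0;r)=\lim_{t\downarrow0}\phi(y^0+tr),\qquad d\phi_{y^0}(r)=\lim_{t\downarrow0}\frac{\phi(y^0+tr)-\phi(y^0;r)}{t}.
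$$

The condition $0\in\partial_{rad}\phi(y^0)$ of [4, Section 7] says that $\phi(y^0;r)\ge\phi(y^0)$ for all $r$, and that $d\phi_{y^0}(r)\ge0$ whenever equality holds.

The class PLS [11] consists of the search problems that reduce in polynomial time to finding a local optimum of a finite problem of the following kind. Feasible points have polynomial length, and feasibility, costs, a starting point and a better neighbour (if there is one) can be determined in polynomial time.

## 3 Some remarks on local solutions

We use three facts from [4, Lemmas 1 and 2]. Each $R(x)$ has nonempty interior. On this interior $\Psi_D(y)=\{x\}$. Finally, $\Psi_D(y)\subseteq\Psi_D(y^0)$ for all $y$ near $y^0$. Since $g$ is convex, the criteria of [4] take the following form.

**Lemma 1.** *Let $y^0\in Y$.*

1. *$y^0$ is a local optimistic solution if and only if $y(x)=y^0$ for all $x\in I(y^0)$.*
2. *For $Y=\mathbb R^n$, $y^0$ is a local pessimistic solution if and only if it is a local optimistic solution and $I(y^0)=\Psi_D(y^0)$.*
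3. *For $Y=\mathbb R^n$, $y^0$ is a local minimizer of $\phi$ if and only if $0\in\partial_{rad}\phi(y^0)$.*

*Proof.* Let $y^0$ be a local optimistic solution and $x\in I(y^0)$. For $y\in R(x)\cap Y$ near $y^0$ we have $g(x,y)\ge\phi_o(y)\ge g(x,y^0)$. Convexity gives $y(x)=y^0$.

Conversely, assume the condition in part 1. Let $y\in Y$ be near $y^0$ and $x\in\Psi_D(y)\subseteq\Psi_D(y^0)$. Then $g(x,y)\ge\phi_o(y^0)$, by assumption if $x\in I(y^0)$ and by continuity otherwise. This proves part 1.

The condition in part 2 is sufficient because it gives $\phi_p(y)\ge\phi_o(y)\ge\phi_o(y^0)=\phi_p(y^0)$ near $y^0$. Clearly every local minimizer on $\mathbb R^n$ satisfies $0\in\partial_{rad}\phi(y^0)$.

It remains to derive the condition of part 1 or 2 from $0\in\partial_{rad}\phi(y^0)$. Take $x\in\Psi_D(y^0)$ with $g(x,y^0)\le\phi(y^0)$, and $y\in\operatorname{int}R(x)$. On the half-open segment $(y^0,y]$ we have $\phi=g(x,\cdot)$. Hence $g(x,y^0)=\phi(y^0)$ and $\nabla_yg(x,y^0)(y-y^0)\ge0$. Since $\operatorname{int}R(x)$ is dense in $R(x)$, we obtain $y(x)=y^0$. The argument applies to all $x\in I(y^0)$ if $\phi=\phi_o$, and to all $x\in\Psi_D(y^0)$ if $\phi=\phi_p$. □

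**Lemma 2.** *Let $y=y(x)$, and let $\hat y\in Y$ satisfy $g(x,\hat y)<g(x,y)$. Then some $\tilde x\in\Psi_D(y)$ satisfies $f(\tilde x,\hat y)<f(x,\hat y)$.*

*Proof.* Otherwise all inequalities $f(x,\cdot)\le f(\tilde x,\cdot)$ that are active at $y$ also hold at $\hat y$. An initial piece of the segment from $y$ to $\hat y$ then lies in $R(x)\cap Y$. By convexity it contains points better than $y(x)$, a contradiction. □

We will use that a convex quadratic can be minimized exactly over the mixed-integer points of a rational polyhedron in polynomial time if the number of integer variables is fixed [3].

**Lemma 3.** *The encoding length of $y(x)$ is polynomial in that of (1). For fixed $n$, one can in polynomial time compute $\Psi_D(y)$ for rational $y$, decide whether $R(x)\cap Y\ne\emptyset$, and compute $y(x)$.*

*Proof.* Each inequality defining $R(x)\cap Y$ has polynomial length. The point $y(x)$ minimizes $g(x,\cdot)$ on an affine space given by at most $n$ active inequalities. So it is determined by a nonsingular linear system of polynomial length.

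Let $n$ be fixed. Two different points of $\Psi_D(y)$ cannot be congruent modulo 2, since their midpoint would be feasible and better. We therefore obtain $\Psi_D(y)$ by minimizing $f(\cdot,y)$ in each of the $2^n$ residue classes and keeping the best points.

If $y\notin R(x)$, any $\tilde x\in\Psi_D(y)$ yields a violated inequality of $R(x)$. Thus we can separate over $R(x)\cap Y$. Intersect this set with a box large enough to contain $y(x)$. The ellipsoid method [6, Chapters 4 and 6] decides emptiness, finds the affine hull, and minimizes $g(x,\cdot)$ to any polynomial number of digits. By strong convexity this approximates $y(x)$, and continued fractions recover it exactly. □

**Theorem 4.** *For $Y=\mathbb R^n$ all upper bounds in the table of Section 1 hold, those in the first column for every fixed $n$. Membership in PLS holds for every polyhedron $Y$.*

*Proof.* Let $n$ be fixed. Lemmas 1 and 3 give the polynomial tests. Every local solution has the form $y(x)$, so $x$ serves as a certificate in both decision problems.

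For membership in PLS take the points $x$ with $R(x)\cap Y\ne\emptyset$, the costs $\gamma(x)$, and the neighbourhoods $\Psi_D(y(x))$. Any response to a point of $Y$ is a starting point. If $x$ has no better neighbour, then

$$
g(\tilde x,y(x))\ge\gamma(\tilde x)\ge\gamma(x)=g(x,y(x))\qquad\text{for all }\tilde x\in\Psi_D(y(x)).
$$

For $\tilde x\in I(y(x))$ equality holds throughout, so $y(\tilde x)=y(x)$. By Lemma 1, $y(x)$ is a local optimistic solution.

Now let $n$ be part of the input. The statement $x\in\Psi_D(y)$ is in coNP. So is $x\in I(y)$, which says that $x$ minimizes $(f(\cdot,y),g(\cdot,y))$ lexicographically. Guessing a pair $(x,y)$ of polynomial length puts the global problem into $\Sigma_2^p$. With a $\Sigma_2^p$ oracle, bisection finds the optimal value, and an optimal pair is then found bit by bit.

A point $y^0$ is not a local optimistic solution if and only if there are $x\in I(y^0)$ and $y\in R(x)$, of polynomial length, with $g(x,y)<g(x,y^0)$. In the pessimistic case, two points of $\Psi_D(y^0)$ with different values of $g(\cdot,y^0)$ are also accepted as a witness. Hence both tests are in $\Pi_2^p$. Guessing $y^0$ puts the existence problem into $\Sigma_3^p$. □

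The next statement parallels a result of [18] on linear bilevel problems.

**Theorem 5.** *If $n$ is fixed and $Y$ is contained in a line, a local optimistic solution can be found in polynomial time.*

*Proof.* Parametrize the line rationally and put $\phi_o=+\infty$ outside $Y$. This function is lower semicontinuous. Take a rational $b\in Y$. Since $g$ is strongly convex, repeated doubling gives $\delta$ of polynomial length with $\phi_o(b)\le\phi_o(b\pm\delta)$.

Replace $b$ by the best of $b$ and $b\pm\delta/2$, and halve $\delta$. This preserves the inequality. So the minimum over $[b-\delta,b+\delta]$ is always attained at an interior point, which is a local solution. By Lemmas 1 and 3 all local solutions have denominators at most some $D$ of polynomial length. Once $2\delta<D^{-2}$, continued fractions identify the solution. □

## 4 Local search with boundedly many operations

An *iteration problem* is a map $C:[H]\to[H]$ with $C(v)\ge v$ for all $v$ and $C(0)>0$. A number $v$ is *active* if $C(v)>v$. A *solution* is an active $v$ for which $C(v)$ is not active. Finding a solution is PLS-complete when $H=2^m$ and $C$ is given by a Boolean circuit [15]; see also [5]. The requirement $C(v)\ge v$ is enforced by passing to $\max\{C(v),v\}$.

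We replace the circuit by a bounded number of operations on integers.

**Definition 2.** A *test program* is a sequence of instructions, each of which computes a new integer register from the inputs and the earlier registers. The permitted instructions are:

1. an affine combination with constant integer coefficients;
2. $\lfloor a/q\rfloor$ for a constant integer $q\ge1$;
3. the selection $b\cdot\chi(a\ge1)$;
4. the test $\chi(ab\ge c)$.

An *arithmetic program* may also form $ab$ and $\lfloor a/\max\{b,1\}\rfloor$. The programs produced by a reduction are *short* if their number of instructions is bounded by an absolute constant and their constants are computed in polynomial time.

Comparisons, Boolean operations, case distinctions and remainders modulo constants take boundedly many instructions of a test program. Such a program can compare a product with a given number, but it has no instruction that outputs a product. This restriction is what allows a convex follower to execute it.

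Suppose $B\ge2$ exceeds the number of registers and the absolute values of all constants and of all values computed so far. Then the next value is smaller than $B^3$ in absolute value. So for a short program with inputs in a given box, we can compute a bound of polynomial length on all registers. This bound stays valid if the outcomes of the tests are chosen arbitrarily in $\{0,1\}$.

**Definition 3.** A *tracing* of $C$ consists of an integer $W$, a relation "$w$ is admissible for $v$" on $[H]\times[W]$, and functions $\operatorname{next}(v,w)$ and $\operatorname{out}(v,w)$ such that:

1. $0$ is admissible for every $v$.
2. If $w$ is admissible for $v$, then so is $\operatorname{next}(v,w)$, and $w\le\operatorname{next}(v,w)<W$.
3. If $w$ is *final* for $v$, that is, admissible with $\operatorname{next}(v,w)=w$, then $\operatorname{out}(v,w)=C(v)$.

The following lemma keeps a finished computation next to a running one. This device is familiar from PLS reductions; a recent instance is in [22].

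**Lemma 6.** *Suppose a tracing of $C$ is computed by a short arithmetic program or a short test program, and a final $w_0$ for $0$ is known. Then $C$ reduces to an iteration problem computed by a short program of the same kind.*

*Proof.* Identify $(v,w,w')\in[H]\times[W]^2$ with $vW^2+wW+w'$, and put $v'=\operatorname{out}(v,w)$. Call the triple *good* if $w$ is final for $v$, $v'>v$, and $w'$ is admissible for $v'$. For good triples define

$$
C'(v,w,w')=\begin{cases}(v',w',0)&\text{if $w'$ is final for $v'$,}\\(v,w,\operatorname{next}(v',w'))&\text{otherwise.}\end{cases}
$$

If $(0,0,0)$ is not good, send it to the good triple $(0,w_0,0)$. Let $C'$ fix all remaining triples.

Then $C'$ is an iteration problem computed by a short program, and all good triples are active. The successor of an active triple is good, except possibly in the first case above. In that case it fails to be good only if $C(v')=\operatorname{out}(v',w')=v'$. Since $v'=C(v)>v$, the first entry of any solution of $C'$ solves $C$. □

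The next proof combines three known devices. These are the encoding of bits by residues modulo prime powers, due to Manders and Adleman [14], a 2-adic form of the simulation of circuits by superincreasing knapsacks [12], and Gödel's $\beta$-function.

**Lemma 7.** *Iteration problems computed by short arithmetic programs are PLS-hard.*

*Proof.* Let $C$ be given by a circuit of NAND gates with $m$ inputs. We construct a tracing.

*The circuit as an affine function.* We record the computation on input $v$ as a vector $b(v)\in\{0,1\}^s$. Positions $0,\dots,m-1$ hold the binary digits of $v$. Each gate, in topological order, receives two new positions $j,j+1$, and we let $G$ be the set of the indices $j$. If the gate reads the positions $l(j),r(j)<j$, its bits are defined by

$$
b_j+2b_{j+1}=3-b_{l(j)}-b_{r(j)}.
$$

Thus $b_{j+1}$ is the output of the gate. Put

$$
A(b)=\sum_{j<s}2^jb_j-\sum_{j\in G}2^j\,(3-b_{l(j)}-b_{r(j)}).
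$$

Then $A(b(v))=v$, and the coefficient of $b_i$ in $A$ is a positive odd multiple of $2^i$. Looking at the first position where two vectors differ, we get for $b\in\{0,1\}^s$ and $0\le i\le s$

$$
2^i\mid A(b)-v\iff b_j=b_j(v)\ \text{ for all }j<i.\tag{2}
$$

Also $C(v)=L(b(v))$ for a linear form $L$ with nonnegative integer coefficients.

*A bit vector as one integer.* Let the integer $T$ exceed the sum of the linear coefficients of $A$ and $L$. Let $p_0,\dots,p_{s-1}>sT$ be powers, of polynomial length, of the first $s$ primes, and put $M=\prod_jp_j$. The *code* of $b$ is the number $X\in[M]$ with $X\equiv b_j\pmod{p_j}$ for all $j$. Since the $p_j$ are prime powers, $X\in[M]$ is a code if and only if $M\mid X^2-X$.

Let $\alpha_j\ge0$ be integers with $\sum_j\alpha_j<T$. Put $c_j=\lceil\alpha_jp_j/T\rceil$ and $\theta=\sum_jc_j/p_j$. If $X$ is the code of $b$, then $X\theta-\sum_jb_jc_j/p_j$ is an integer. Moreover $0\le Tc_j/p_j-\alpha_j<1/s$. Therefore

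$$
\sum_j\alpha_jb_j=\lfloor T\theta X\rfloor\bmod T.
$$

As $\theta$ is a rational constant, a short program computes $A(b)$ and $L(b)$ from $X$.

*Tables.* Given integers $t_0,\dots,t_s\ge0$, put $D=(s+1)!\,(1+\max_it_i)$. The numbers $1+(i+1)D$ are pairwise coprime. The Chinese remainder theorem gives a constant $E$ with

$$
t_i=E\bmod(1+(i+1)D)\qquad(0\le i\le s).
$$

So a short arithmetic program computes $i\mapsto t_i$. We use this for $2^i$ and for the code $X_i$ of the $i$-th unit vector. For $i<s$, flipping bit $i$ turns a code $X$ into $(X+X_i(1-2X))\bmod M$.

*The tracing.* Let $W=(s+1)M$ and write $w=iM+X$ with $X\in[M]$. Declare $w$ admissible for $v$ if $X$ is the code of some $b$ and $2^i\mid A(b)-v$. Put $\operatorname{out}(v,w)=L(b)$.

For $i=s$ let $\operatorname{next}(v,w)=w$. For $i<s$ let $\operatorname{next}(v,w)=(i+1)M+X'$. Here $X'=X$ if $2^{i+1}\mid A(b)-v$, and otherwise $X'$ is $X$ with bit $i$ flipped.

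By (2) this is a tracing. All constants are computed in polynomial time, and evaluating the circuit gives a final $w_0$ for $0$. Now apply Lemma 6. □

**Lemma 8.** *Iteration problems computed by short test programs are PLS-hard.*

*Proof.* Let $C$ be computed by a short arithmetic program with registers $r_1(v),\dots,r_\ell(v)=C(v)$. Let $|r_j(v)|<B$ for all $v\in[H]$. Put $W=(2B)^\ell$. Write the digits of $w\in[W]$ in base $2B$ as $w_1+B,\dots,w_\ell+B$, the most significant first. Let $w^*(v)$ be the number with $w_j=r_j(v)$ for all $j$.

Declare $w$ admissible for $v$ if $w\le w^*(v)$, and put

$$
\operatorname{next}(v,w)=w+\chi(w<w^*(v)),\qquad\operatorname{out}(v,w)=w_\ell.
$$

This is a tracing, and $w^*(0)$ is found by running the program. By Lemma 6 it suffices to compare $w$ with $w^*(v)$ by a short test program.

Let $\hat w_j$ be the result of instruction $j$ applied to $v,w_1,\dots,w_{j-1}$. If $\hat w_j=w_j$ for all $j$, then $w=w^*(v)$. Otherwise the first $j$ with $\hat w_j\ne w_j$ is the first position where $w$ and $w^*(v)$ differ, and there $\hat w_j=r_j(v)$. So we only need to decide $\hat w_j\ge t$ for $t=w_j$ and $t=w_j+1$.

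For a product this is a test. For a quotient with divisor $b'=\max\{b,1\}$ it is the test $(-t)b'\ge-a$. All other instructions can be executed directly. □

Finally we draw the iteration problem in the plane, in the manner of [9, 5, 8].

**Definition 4.** A *landscape* is a pair of maps $V:[H]^2\to\mathbb Z$ and $d:[H]^2\to\{0,\pm e_1,\pm e_2\}$ with $u+d(u)\in[H]^2$ for all $u$.

**Lemma 9.** *From an iteration problem $C$ computed by a short test program one obtains a landscape, computed by a short test program, with the following properties. If $d(u)\ne0$, then $V(u+d(u))<V(u)$. If $d(u)=0$, then $u_1$ solves $C$.*

*Proof.* Say that $u=(s,t)$ is *on the track* if $s\le t$ and either $t$ is active, or $s$ is active and $t\le C(s)$. The origin is on the track. Put $V(u)=-(s+t)$ on the track and $V(u)=s+t$ off it.

Off the track let $d(u)=-e_1$ if $s>0$ and $d(u)=-e_2$ otherwise. This step decreases $V$. On the track let

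$$
d(u)=\begin{cases}e_1&\text{if $s<t$ and $t$ is active,}\\ e_2&\text{if the first case fails and $t<C(s)$,}\\ 0&\text{otherwise.}\end{cases}
$$

Both nonzero steps stay on the track and so decrease $V$.

Let $d(u)=0$. Then $t\ge C(s)$. If $t$ were active, we would have $s=t<C(s)$. Hence $t$ is not active, $s$ is active, and $t=C(s)$. □

## 5 Test programs and regions of stability

We first turn the execution of a test program into the search for a shortest integer point.

**Lemma 10.** *Given a short test program with input $u\in[H]^2$, one can construct in polynomial time a polytope $P_0$, of bounded dimension and with boundedly many inequalities, with the following properties. Its coordinates include $u$ and one coordinate for each register, and all its integer points have $u\in[H]^2$. For each such $u$, there is a unique shortest integer point $z(u)$ with this input. The register coordinates of $z(u)$ are the values computed by the program.*

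*Proof.* Let the program contain $k$ tests. After the $j$-th test $\beta_j=\chi(ab\ge c)$, insert selections and affine combinations which compute

$$
p_j=\beta_j(a-b)+(1-\beta_j)(a+b),\qquad q_j=\beta_j(4c-2).
$$

Changing $\beta_j$ from 0 to 1 changes $p_j^2+q_j$ by $4(c-ab)-2$. Hence, for given $a,b,c$, the wrong outcome makes $p_j^2+q_j$ larger by at least 2 than the right one.

A *run* is an execution in which the $\beta_j\in\{0,1\}$ are chosen arbitrarily. Let $B$ exceed the absolute values of all registers in all runs. We describe the runs by linear constraints.

- The input satisfies $0\le u_i\le H-1$, and each test satisfies $0\le\beta_j\le1$.
- An affine instruction is an equation.
- The instruction $r=\lfloor a/q\rfloor$ becomes $0\le a-qr\le q-1$.
- The selection $r=b\,\chi(a\ge1)$ uses a new variable $0\le\delta\le1$ with
$$
1-B(1-\delta)\le a\le B\delta,\qquad|r|\le B\delta,\qquad|r-b|\le B(1-\delta).
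$$

These constraints define a polytope whose integer points $z^0$ correspond bijectively to the runs.

Choose an integer $K\ge2$ which exceeds $\|z^0\|^2+\sum_jq_j^2$ and $\sum_j|p_j^2+q_j|$ in all runs. Put $\lambda_j=K^{k+1-j}$. Append to $z^0$ the coordinates $2\lambda_jp_j$ and $q_j+2\lambda_j^2$ for $j=1,\dots,k$. This defines $P_0$, and its points $z$ satisfy

$$
\|z\|^2=4\sum_j\lambda_j^4+4\sum_j\lambda_j^2(p_j^2+q_j)+\Big(\|z^0\|^2+\sum_jq_j^2\Big).
$$

Compare the correct run with a run on the same input whose first wrong test is the $j$-th. In the middle sum the terms before $j$ agree, and term $j$ is larger in the wrong run by at least $8\lambda_j^2$. The later terms differ in total by at most $8\lambda_j^2/K\le4\lambda_j^2$. The last brackets differ by less than $K\le\lambda_j^2$. So the correct run is strictly shorter. □

The point $z(u)$ is the follower's choice when the leader does not disturb the auxiliary coordinates. An unconstrained leader, however, can induce every wrong run, because all regions of stability have interior points. A penalty depending only on $y$ does not repair this. Any upward jump at the boundary of a region can trap the leader, however large the penalty is. We therefore use a penalty with a bilinear term, which itself jumps downward when a wrong run gives way to a shorter one.

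**Theorem 11.** *Given a landscape $(V,d)$ computed by a short test program, one can construct in polynomial time an instance of (1) with $F(x)=\frac12\|x\|^2$, of bounded dimension $n$ and with boundedly many inequalities. Each $x\in S_D$ contains a point $u\in[H]^2$ among its coordinates. The following holds both for $Y=\mathbb R^n$ and for $Y=\mathbb R^2\times\{0\}$.*

1. *If $y$ is a local optimistic solution and $x\in I(y)$, then $V(u+d(u))\ge V(u)$.*
2. *If in addition $I(y)=\Psi_D(y)$, then $V(u+d(u))=V(u)$.*
3. *If $d$ vanishes somewhere, then some point is both a local optimistic and a local pessimistic solution.*

*Proof.* Take $P_0$ from Lemma 10, and an integer $\rho\ge1$ with $\|z\|\le\rho$ for all its integer points. Put

$$
N=3\rho,\qquad\mu=13N\rho^2,\qquad\kappa=27\mu^2\rho^2.
$$

Let $P=\{x=(Nu,z):z\in P_0\}$, where $u$ is the input part of $z$. Split $y=(y',y'')$ in the same way, with $y'\in\mathbb R^2$. Let $V_z$ and $d_z$ be the three output coordinates of $z$. Define

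$$
h(x,y)=\|y'-N(u+d_z)\|^2+\mu^2\|\kappa y''+z\|^2,\qquad g(x,y)=\kappa V_z+\|x\|^2+h(x,y).
$$

The function $g$ is a jointly strongly convex quadratic. We call the points $x(u)=(Nu,z(u))$ *correct* and the other points of $S_D$ *wrong*.

For any $x=(Nu,z)\in S_D$, the point $y^*=(Nu,0)\in Y$ satisfies

$$
h(x,y^*)\le N^2\rho^2+\mu^2\rho^2<4\mu^2\rho^2.\tag{3}
$$

If $x$ is wrong and $y\in R(x)$, comparison with $x(u)$ gives $2(z-z(u))^\top y''\ge\|z\|^2-\|z(u)\|^2\ge1$. Thus

$$
\|y''\|\ge\frac1{4\rho}\quad\text{whenever $\Psi_D(y)$ contains a wrong point.}\tag{4}
$$

Now let $y$ be a local optimistic solution and $x=(Nu,z)\in I(y)$. By Lemma 1 we have $y=y(x)$.

*Step 1: $x$ is correct.* Suppose not. By (4) we are in the case $Y=\mathbb R^n$, and

$$
\|\kappa y''+z\|\ge\frac{\kappa}{4\rho}-\rho\ge2\rho.
$$

With (3) this gives $g(x,y^*)<g(x,y)$. Lemma 2 yields $\tilde x=(N\tilde u,\tilde z)\in\Psi_D(y)$ with $\|\tilde x-y^*\|<\|z\|<N$. Hence $\tilde u=u$ and $\Delta:=\|\tilde z\|^2-\|z\|^2\le-1$.

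Since $x$ and $\tilde x$ are equally far from $y$, we have $2(\tilde z-z)^\top y''=\Delta$. Therefore

$$
\|\kappa y''+\tilde z\|^2-\|\kappa y''+z\|^2=(\kappa+1)\Delta\le-\kappa.
$$

From $x\in R(x)$ we get

$$
h(x,y)\le h(x,x)\le N^2\rho^2+\mu^2(\kappa+1)^2\rho^2\le(3\mu\kappa\rho)^2.
$$

In particular $\|y'-N(u+d_z)\|\le3\mu\kappa\rho$. Also $\|d_{\tilde z}-d_z\|\le2\rho$, $|V_{\tilde z}-V_z|\le2\rho$ and $\|\tilde x\|<\|x\|$. Altogether

$$
\begin{aligned}
g(\tilde x,y)-g(x,y)&\le2\kappa\rho+12\mu\kappa N\rho^2+4N^2\rho^2-\mu^2\kappa\\
&=2\kappa\rho+4N^2\rho^2-\mu\kappa N\rho^2<0,
\end{aligned}
$$

because $4N^2\rho^2\le\kappa$ and $\mu N\rho^2>3\rho$. This contradicts $x\in I(y)$.

*Step 2: $x(u+d(u))\in\Psi_D(y)$.* Write $d=d(u)$. We may assume $d\ne0$, since otherwise this claim and parts 1 and 2 are trivial. As $x$ is correct and $N>\rho$, we have $y^*\in R(x)\cap Y$. So $h(x,y)<4\mu^2\rho^2$ by (3), and

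$$
\|y'-N(u+d)\|<2\mu\rho,\qquad\|\kappa y''\|<3\rho.\tag{5}
$$

In particular $\|y''\|<1/(4\rho)$. By (4) all points of $\Psi_D(y)$ are correct. Moreover, every integer point $\tilde z$ of $P_0$ satisfies $\|y''-\tilde z\|^2\le4\rho^2<N^2/2$.

If $\|y'-N(u+d)\|\le N/4$, then

$$
\|y-x(u+d)\|^2<\tfrac1{16}N^2+\tfrac12N^2=\tfrac9{16}N^2\le\|y-x\|^2,
$$

which contradicts $x\in\Psi_D(y)$. Hence $\|y'-N(u+d)\|>N/4$. So the point $\hat y=(N(u+\frac34d),y'')\in Y$ satisfies $g(x,\hat y)<g(x,y)$.

By Lemma 2 there is $\tilde x=x(\tilde u)\in\Psi_D(y)$ with

$$
N^2\|\tilde u-u-\tfrac34d\|^2\le\|\tilde x-\hat y\|^2<\|x-\hat y\|^2<\tfrac{17}{16}N^2.
$$

The only integer points at squared distance less than $\frac{17}{16}$ from $u+\frac34d$ are $u$ and $u+d$. Since $\tilde x\ne x$, we have $\tilde u=u+d$.

*Step 3: comparison of the values.* All points of $S_D$ have squared norm at most $(N^2+1)\rho^2\le\mu^2\rho^2$. By (5), both $g(x,y)-\kappa V(u)$ and $g(\tilde x,y)-\kappa V(u+d)$ lie between 0 and

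$$
\mu^2\rho^2+(2\mu\rho+N)^2+16\mu^2\rho^2\le26\mu^2\rho^2<\kappa.
$$

The values of $V$ are integers. So $g(\tilde x,y)\ge g(x,y)$ implies $V(u+d)\ge V(u)$, and $g(\tilde x,y)=g(x,y)$ implies $V(u+d)=V(u)$. This proves parts 1 and 2.

For part 3 let $d(u)=0$. The minimizer $y$ of $g(x(u),\cdot)$ on $Y$ is $(Nu,-z(u)/\kappa)$ if $Y=\mathbb R^n$, and $(Nu,0)$ otherwise. By (4) only correct points belong to $\Psi_D(y)$. Since $\|y-x(u)\|\le2\rho<N$, we get $\Psi_D(y)=\{x(u)\}$. Thus $\phi_o=\phi_p=g(x(u),\cdot)$ near $y$. □

## 6 Local and global solutions in fixed dimension

An instance can be moved to a higher dimension by adding coordinates with $x_i=0$ and adding $x_i^2+y_i^2$ to $g$. Local solutions and optimal values correspond under this operation. Let $n_0$ bound the dimensions produced by Theorem 11 in the next two proofs.

**Theorem 12.** *For every fixed $n\ge n_0$, finding a local optimistic solution of (1) is PLS-complete. Hardness holds with $F(x)=\frac12\|x\|^2$ and a fixed number of inequalities, both for $Y=\mathbb R^n$ and for $Y=\mathbb R^2\times\{0\}$.*

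*For $Y=\mathbb R^n$, finding a point with $0\in\partial_{rad}\phi_o(y)$ is PLS-complete as well, and finding a local pessimistic solution is PLS-hard on instances which have one.*

*Proof.* Membership follows from Theorem 4. Start from the iteration problems of Lemma 8, form the landscape of Lemma 9, and apply Theorem 11.

Given a local optimistic solution $y$, compute some $x\in I(y)$ by Lemma 3 and read off $u$. Then $V(u+d(u))\ge V(u)$. By Lemma 9 this forces $d(u)=0$, so $u_1$ solves the iteration problem.

The map $d$ vanishes at a minimizer of $V$, so these instances have local pessimistic solutions. The remaining assertions follow from parts 2 and 3 of Lemma 1. □

Theorems 5 and 12 show that two is the smallest dimension of $Y$ for which this hardness occurs, unless all of PLS is solvable in polynomial time. Binary encoding is essential. If $S_D$ lies in a box of polynomial side length and $n$ is fixed, all points $y(x)$ can be listed.

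For the decision problems we use a theorem of Manders and Adleman [14]. Given positive integers $\alpha,\beta,c$, it is NP-complete to decide whether $k^2\equiv\alpha\pmod\beta$ has a solution with $0<k<c$. Assume $1\le\alpha\le\beta$ and put $J=\lceil(c^2-\alpha)/\beta\rceil$. We may assume $J\ge1$, since otherwise there is no solution. The question becomes whether

$$
k^2=\alpha+\beta j,\qquad k\ge1,\quad0\le j<J\tag{6}
$$

is solvable in integers. Put $K=\alpha+\beta J+1$.

**Theorem 13.** *For every fixed $n\ge n_0$ and $Y=\mathbb R^n$, deciding whether (1) has a local pessimistic solution is NP-complete, even for $F(x)=\frac12\|x\|^2$.*

*Proof.* Define a landscape on $[K]^2$. If $u=(k,j)$ solves (6), put $V(u)=-1$ and $d(u)=0$. Otherwise put $V(u)=k$, with $d(u)=-e_1$ for $k>0$ and $d(u)=e_1$ for $k=0$.

A short test program computes this landscape, and $V(u+d(u))=V(u)$ holds only at solutions of (6). By Lemma 1 and parts 2 and 3 of Theorem 11, the resulting instance has a local pessimistic solution if and only if (6) is solvable. □

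For the global problem a triangle suffices. The idea of trapping the solutions of (6) between a convex and a reverse convex condition is known; see [7, Example 22]. Here the follower supplies the reverse convex condition.

**Theorem 14.** *Let $Y=\mathbb R^n$. Deciding whether $\min\phi_o\le t$ takes polynomial time for $n=1$ and is NP-complete for every fixed $n\ge2$. For $n=2$, hardness holds with $F(x)=\frac12\|x\|^2$ and a triangle $P$.*

*Proof.* For $n=1$ we have $R(x)=[F(x)-F(x-1),F(x+1)-F(x)]$, except at the two ends of $S_D$. The endpoints are affine in $x$. So it suffices to solve three convex quadratic programs with at most one integer variable.

For $n=2$ let $P=\{x:0\le Kx_2\le x_1\le KJ\}$. Consider the affine functions

$$
k=K(x_2+1)-x_1,\qquad m=\alpha+\beta x_2,\qquad\tau(x)=x+\big(0,\tfrac{m+1}2\big),
$$

and put $g_1(x,y)=k^2-m+4K^2\|y-\tau(x)\|^2$. On $S_D$ we have $1\le m<K$. If $x_2=J$, then $k=K$ and so $k^2>m$.

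Suppose (6) is unsolvable, and let $x\in S_D$ and $y\in R(x)$. Then $k^2\ne m$. If $k^2>m$, then $g_1\ge1$. If $k^2<m$, then $x_2<J$, and $x+(p,1)\in S_D$ for $p=\max\{k,0\}$. Comparing $x$ with this point gives

$$
(p,1)^\top(y-x)\le\tfrac12(p^2+1)\le\tfrac m2=(p,1)^\top(\tau(x)-x)-\tfrac12.
$$

Hence $\|y-\tau(x)\|^2\ge1/(4K)$, and again $g_1\ge K-m\ge1$.

Suppose $(k,j)$ solves (6), and put $x=(K(j+1)-k,j)\in S_D$. We claim $\tau(x)\in R(x)$, that is, $q(m+1)\le p^2+q^2$ whenever $x+(p,q)\in S_D$. This is clear for $q\le0$. For $q\ge1$, feasibility gives $p\ge k+(q-1)K\ge qk$, and so $p^2+q^2\ge q^2(m+1)$. Thus the pair $(x,\tau(x))$ is feasible and has $g_1=0$.

Finally let $g=g_1+\|x\|^2/(2KJ)^2$. This function is strongly convex, and the added term lies in $[0,\frac12]$ on $P$. So $\min\phi_o\le\frac12$ if and only if (6) is solvable. □

## 7 Local solutions in unrestricted dimension

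If $n$ grows, $\Psi_D(y)$ may be exponentially large. The criterion of Lemma 1 then contains two alternating quantifiers.

**Theorem 15.** *Let $Y=\mathbb R^n$, with $n$ part of the input.*

1. *Testing local optimality, or equivalently $0\in\partial_{rad}\phi(y)$, is $\Pi_2^p$-complete for both $\phi_o$ and $\phi_p$.*
2. *Deciding whether $\min\phi_o\le t$ is $\Sigma_2^p$-complete. Finding a local optimistic solution is equivalent to this problem under polynomial Turing reductions.*
3. *Deciding whether a local pessimistic solution exists is $\Sigma_3^p$-complete.*

*Hardness holds with $F(x)=\frac12\|x\|^2$ and $S_D\subseteq\{0,1\}^n$.*

*Proof.* The upper bounds are in Theorem 4. For a 3-CNF formula $\Phi$, deciding $\exists a\,\forall b\,\exists c\ \Phi(a,b,c)$ is $\Sigma_3^p$-complete. It is $\Pi_2^p$-complete if the block $a$ is empty [21]. Let $l$ be the length of $a$. Call $(a,b)$ *extendable* if $\Phi(a,b,c)$ holds for some $c$.

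Add a new universal variable as a literal to every clause. This preserves the truth value of the sentence, and now every $a$ belongs to some extendable pair.

Introduce bits $w=(w_0,w_1,\dots)$ and put $c_i(w)=(w_0+w_i)\bmod2$. Then $c(\mathbf 1-w)=c(w)$. With $x=(a,b,w,s)\in\{0,1\}^n$, let

$$
S_D=\{(a,b,0,0)\}\ \cup\ \{(a,b,w,1):\Phi(a,b,c(w))\}.
$$

This set is described by $0\le x\le\mathbf 1$, $w_i\le s$, and boundedly many linear inequalities per clause, since each clause concerns at most six coordinates.

We write the leader's decision as $\eta=y-\frac12\mathbf 1$, and we write $\eta(x)$ for $y(x)-\frac12\mathbf 1$. The follower then maximizes $\eta^\top x$. Put

$$
\eta^a=(2a-\mathbf 1,0,0,0),\qquad e=(0,0,\mathbf 1,2),\qquad\tau(x)=\eta^a+(1-s)e,
$$

$$
g(x,\eta)=\|\eta\|^2-2\eta^\top\tau(x)+(n+5)\sum_i(x_i^2-x_i).
$$

The linear part of $\tau$ has squared operator norm at most $n+4$, so $g$ is jointly strongly convex. On $S_D$,

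$$
g(x,\eta)=-l+\|\eta-\eta^a\|^2-2(1-s)\,e^\top\eta.\tag{7}
$$

At $\eta^a$ the optimal responses are all points of $S_D$ with first block $a$, and they all have the value $-l$. We claim that for $x=(a,b,w,s)\in S_D$

$$
\begin{aligned}&\eta(x)=\eta^a&&\text{if $(a,b)$ is extendable,}\\&\gamma(x)\le-l-3/n&&\text{otherwise.}\end{aligned}\tag{8}
$$

For $s=1$ this follows from (7). Let $s=0$.

If $(a,b)$ is extendable, then $S_D$ contains two points $x^1=(a,b,w^*,1)$ and $x^2=(a,b,\mathbf 1-w^*,1)$. As $e=(x^1-x)+(x^2-x)$, we have $e^\top\eta\le0$ wherever $x$ is optimal. So (7) is minimized at $\eta^a$.

If $(a,b)$ is not extendable, put $r=(0,2b-\mathbf 1,0,1)$ and $\eta=\eta^a+r/n$. For every $\tilde x\in S_D$,

$$
\eta^\top(\tilde x-x)=-\|\tilde a-a\|_1-\tfrac1n\|\tilde b-b\|_1+\tfrac1n\tilde s\le0,
$$

because $\tilde s=1$ forces $(\tilde a,\tilde b)\ne(a,b)$. So $x$ is optimal at $\eta$, and (7) gives $g(x,\eta)\le-l+1/n-4/n$. This proves (8).

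By (8) and Lemma 1, $\eta^a$ is a local solution, in either sense, if and only if $(a,b)$ is extendable for all $b$. Taking $l=0$ proves part 1.

Still let $l=0$. If the sentence is true, then $\eta(x)=0$ for all $x$. So $\eta=0$ is the only local optimistic solution, and $\min\phi_o=0$. If it is false, then $\eta=0$ is not a local solution, and $\min\phi_o\le-3/n$. Thus both the optimal value and any local optimistic solution reveal the truth value. This proves part 2.

For part 3 it remains to show that every local pessimistic solution $\eta$ has the form $\eta^a$. By Lemma 1, $\eta=\eta(x)$ for all optimal responses $x$. If one of them has $s=1$, we are done by (8).

Suppose all of them have $s=0$, and let $x=(a,b,0,0)$ be one. The unconstrained minimizer of $g(x,\cdot)$ is $\tau(x)=\eta^a+e$. At $\tau(x)$, no point with $s=0$ is better for the follower than $x$. Lemma 2 therefore forces $\eta=\tau(x)$. But $S_D$ contains a point $(a,b',w',1)$, and at $\tau(x)$ the follower strictly prefers it to $x$. This contradiction completes the proof. □

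Part 3 makes the local pessimistic problem harder than the global one, unless the polynomial hierarchy collapses. Indeed, for $Y=\mathbb R^n$ we have $\inf\phi_p=\min\phi_o$, because each region of stability is the closure of its interior. This value $t$ can be computed with a $\Sigma_2^p$ oracle. One further query decides whether it is attained: guess $y$ of polynomial length and $x\in S_D$, and check that every $\tilde x\in S_D$ satisfies $f(\tilde x,y)\ge f(x,y)$, with $g(\tilde x,y)\le t$ in case of equality.
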